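# Locating a Minisum Annulus in a Circular City

Claude

*Autonomous unpublished manuscript*

**Concentric Optimality for Rotationally Symmetric Log-Concave Demand in the Plane**

## Abstract

A minisum annulus is a ring of given width, with free centre and radius, that minimizes the total distance to the demand it leaves uncovered. We ask whether the best ring for rotationally symmetric demand in the plane is concentric with the demand. We prove that it is, for every width, whenever the density is log-concave. The optimum is then unique unless its cost is zero. For densities proportional to $\exp(-|z|^\alpha)$, a concentric annulus is optimal if and only if $\alpha\ge1$, so the classical negative exponential city lies exactly at the threshold. For $n$ independent demand points from this family, the optimal centre converges at rate $n^{-1/2}$ when $\alpha>1$, but only at rate $n^{-1/6}(\log n)^{-1/3}$ when $\alpha=1$. We give both limit laws.

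# Chapter 1. Introduction

## 1.1 Introducing Ring Location Problems

The Weber problem asks for the point closest in total to a set of customers. When the new facility is a ring road, the point is replaced by a circle. This minisum circle problem was studied by Drezner *et al.* [8] and Brimberg *et al.* [5], and Har-Peled [10] gave an approximation scheme for it. Alkhalifa [2] (see also [3]) let customers sufficiently close to the road be served at no cost, which turns the circle into an **annulus** of given width. He proved that an optimal annulus with positive cost has two demand points on its boundary. In his experiments with random points in a square, the optimal centre drifted towards the middle of the region as the number of points grew [2, Figure 3.7].

An older line of work treats the demand as a continuous **circular city**, whose density depends only on the distance from the centre. The standard example is Clark's negative exponential density [7]. Ring roads in this setting are usually assumed to be concentric, and their radii are then optimized, as in Pearce [13]. The annulus model leaves the centre free, so it lets us ask whether this assumption is justified. Symmetry alone does not justify it.

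**Example 1.1.** *Put two thirds of the demand at the origin, spread the rest uniformly on the unit circle, and take width zero. A concentric circle of radius $r$ costs $(2r+|1-r|)/3\ge1/3$. A very large circle through the origin costs about $2/(3\pi)$, which is less.*

## 1.2 Concentric Annuli and Log-Concave Demand

Our main result, Theorem 3.1, is that a concentric annulus is globally optimal for every rotationally symmetric log-concave density in the plane. This class includes the uniform disc, the Gaussian and Clark's density.

For a covering disc of given radius, the corresponding statement follows from convexity of the objective, or from Anderson's inequality [4]. Neither argument applies to an annulus, because the set and the objective are not convex and the radius changes with the centre.

The closest results we know concern isoperimetry with a radial density. Rosales *et al.* [15] showed that centred balls are stable exactly when the density is log-convex, and Chambers [6] proved that they then minimize weighted perimeter. Those results concern a different functional and the opposite convexity assumption. We know of no earlier global theorem for the minisum circle or annulus over the log-concave class.

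Two classical devices are used in the proof: comparing a log-concave function with an exponential [12], and comparing distributions by counting sign changes [11]. The slow convergence found in Chapter 4 resembles the *smeariness* of Fréchet means on spheres [9], although here it occurs in the flat plane.

## 1.3 Overview

Chapter 2 introduces the model and reduces the log-concave case to Clark's density. Chapter 3 settles that case, treating near and distant centres separately, and proves the main theorem. Chapter 4 returns to finitely many demand points. Chapter 5 summarizes the results.

# Chapter 2. The Minisum Annulus for Rotationally Symmetric Demand

## 2.1 Notation

a) *Parameters.* Let

- $t\ge0$ be the width of the annulus;
- $Z$ be a random demand point in $\mathbb R^2$ with density $\varphi(|z|)$, where $\varphi$ is nonincreasing;
- $R=|Z|$, where we assume $\mathbb ER<\infty$ and $\mathbb P(R>t)>0$.

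If $\mathbb P(R>t)=0$, the concentric annulus of inner radius zero covers all the demand and is optimal. A rotationally symmetric density is log-concave exactly when $\varphi$ is nonincreasing and log-concave.

b) *Decision Variables.* Let $X$ be the centre, $a=|X|$, and $r\ge0$ the inner radius. The annulus is $A(X,r)=\{z:r\le|z-X|\le r+t\}$. As in [2], strips of width $t$ are admitted as limiting cases.

c) *Objective Function.* The cost of a set $A$ is $f(A)=\mathbb E\,d(A,Z)$. With $D=|Z-X|$ and $\ell(y)=\max\{-y,0,y-t\}$,
$$f(A(X,r))=\mathbb E\,\ell(D-r),\qquad G(a):=\min_{r\ge0}f(A(X,r)).$$
Negative values of $r$ in $\mathbb E\,\ell(D-r)$ do no better than $r=0$.

Let $r^*>0$ be the unique root of
$$\mathbb P(R<r^*)=\mathbb P(R>r^*+t).\tag{2.1}$$
Write $u$ for the common value and $A^*=A(0,r^*)$.

In calculations we take $X=(a,0)$ and use polar coordinates $(\rho,\theta)$ about $X$, with $\theta$ measured from the direction $(-1,0)$. The distance to the origin is then
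$$s=\sqrt{a^2+\rho^2-2a\rho\cos\theta}.$$
Writing $\langle\cdot\rangle=\frac1\pi\int_0^\pi\cdot\,d\theta$, the density of $D$ is $p(\rho)=2\pi\rho\langle\varphi(s)\rangle$.

A function has *type* $(-,+)$ if it is nonpositive up to some point and nonnegative afterwards. Either part may be empty. The symbols $I_j,K_j$ denote modified Bessel functions. The identities and values we use for them are in [1, Chapter 9].

## 2.2 Properties

**Lemma 2.1.** *Let $\varphi$ be positive and continuous. For each $a$ the best radius $r=r(a)$ is unique, positive and continuous in $a$. It is determined by*
$$\mathbb P(D<r)=\mathbb P(D>r+t).\tag{2.2}$$
*Moreover,*
$$G'(a)=\mathbb E[\cos\theta;\,D>r+t]-\mathbb E[\cos\theta;\,D<r].\tag{2.3}$$

*Proof.* By dominated convergence the cost is continuously differentiable in $(a,r)$. Its $r$-derivative is $\mathbb P(D<r)-\mathbb P(D>r+t)$, which increases strictly from a negative value to $1$. This proves the claims about $r(a)$. Since $\partial D/\partial a=\cos\theta$, the envelope theorem gives (2.3). □

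**Lemma 2.2.** *Let $\varphi(s)\propto\exp(-s^\alpha)$ with $\alpha>0$. As $a\to0$, we have $r(a)=r^*+o(a)$ and $G'(a)=\kappa a+o(a)$, where*
$$\kappa=\frac\alpha2\Big(\mathbb E[R^{\alpha-1};R>r^*+t]-\mathbb E[R^{\alpha-1};R<r^*]\Big).$$
*The number $\kappa$ has the sign of $\alpha-1$.*

*Proof.* The density of $Z$ has an integrable gradient. Hence the density of $Z-X$ is $\varphi(\rho)(1+a\alpha\rho^{\alpha-1}\cos\theta)$, up to an error $o(a)$ in $L^1$. In particular $\mathbb P(D<\rho)=\mathbb P(R<\rho)+o(a)$ uniformly in $\rho$, so (2.2) gives $r(a)=r^*+o(a)$. Substituting the density in (2.3) gives the expansion of $G'$. The sign of $\kappa$ follows from (2.1). □

Thus the second-order test is inconclusive at $\alpha=1$, for every width. The next lemma shows that this case governs all log-concave densities. Let $f_\beta$ denote the cost under $\varphi_\beta(s)=\beta^2e^{-\beta s}/(2\pi)$.

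**Lemma 2.3.** *Let $\varphi$ be log-concave. There are $\beta,K>0$ such that $r^*$ also solves (2.1) for $\varphi_\beta$, and every nonempty closed set $A$ satisfies*
$$f(A)-f(A^*)\ge K\big(f_\beta(A)-f_\beta(A^*)\big).$$

*Proof.* Put $J^-=[0,r^*)$, $J^+=(r^*+t,\infty)$ and $d\nu=\beta^2se^{-\beta s}ds$. As $\beta$ runs from $0$ to $\infty$, the difference $\nu(J^-)-\nu(J^+)$ runs from $-1$ to $1$. Choose $\beta$ so that it vanishes. The function $\chi=\varphi/\varphi_\beta$ then has the same $\nu$-average $K=u/\nu(J^-)$ on $J^-$ and on $J^+$.

Since $\chi$ is log-concave, $\{\chi\ge K\}$ is an interval. It meets both $J^-$ and $J^+$, so it contains $[r^*,r^*+t]$. Call its endpoints $s_1$ and $s_2$.

Let $C(s)$ be the average of $d(A,z)$ over the circle $|z|=s$, and put $g(s)=C(s)-\ell(s-r^*)$. The required inequality is $\int g\,(\chi-K)\,d\nu\ge0$. Since $C$ is nonnegative and $1$-Lipschitz, each of three ranges contributes a nonnegative amount.

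(i) On $J^-$, $g$ is nondecreasing. The contribution equals $\int_{J^-}(g-g(s_1))(\chi-K)\,d\nu\ge0$.

(ii) On $[r^*,r^*+t]$, both $g$ and $\chi-K$ are nonnegative.

(iii) On $J^+$, $g$ is nonincreasing. If $s_2<\infty$, the contribution equals $\int_{J^+}(g-g(s_2))(\chi-K)\,d\nu\ge0$. If $s_2=\infty$, then $\chi=K$ almost everywhere on $J^+$. □

# Chapter 3. Finding the Optimal Annulus

In Sections 3.1 and 3.2 we take $\varphi(s)=e^{-s}/(2\pi)$, so that $R$ has density $se^{-s}$ and mean $2$. Other values of $\beta$ follow by scaling. Our aim is to prove $G(a)>G(0)$ for all $a>0$.

## 3.1 Centres Near the Origin

Put $b=a/2$ and introduce elliptic coordinates
$$x=(D-R)/a\in(-1,1),\qquad y=(D+R)/a\in(1,\infty).$$
Each pair $(x,y)$ corresponds to two points of the plane, each with area element $b^2(y^2-x^2)\,dx\,dy/\sqrt{(y^2-1)(1-x^2)}$. Hence $(x,y)$ has density
$$\frac{b^2}{\pi}\,e^{bx-by}\left(\sqrt{\frac{y^2-1}{1-x^2}}+\sqrt{\frac{1-x^2}{y^2-1}}\right).\tag{3.1}$$
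Since $D=b(x+y)$, the integral formulas for Bessel functions give, for $|\lambda|<1$,
$$\mathbb Ee^{\lambda D}=b\left(\frac{K_1(b-b\lambda)I_0(b+b\lambda)}{1-\lambda}+\frac{K_0(b-b\lambda)I_1(b+b\lambda)}{1+\lambda}\right).$$
Differentiating at $\lambda=0$, we find that $M(a):=\mathbb ED$ satisfies
$$M(a)=2b^2(I_0K_0+I_1K_1)+2b(I_0K_1-I_1K_0),\qquad M'(a)=aI_1K_1,\tag{3.2}$$
with all Bessel functions evaluated at $b$.

**Lemma 3.1.** *If $0<a\le4$, then $0<M(a)-2\le\log I_0(a)$.*

*Proof.* The first inequality holds because $M(0)=2$ and $M'>0$. For the second, put
$$m=M'(a),\qquad L=\frac{I_1(a)}{I_0(a)},\qquad k=\frac{K_0(b)}{K_1(b)},\qquad\omega=3a(1-k^2)-4k.$$
The functions $m,L,k$ take values in $[0,1]$. Let primes denote derivatives in $a$. The Bessel recurrences and the Wronskian $b(I_0K_1+I_1K_0)=1$ give
$$m'=1-mk-\frac ma,\qquad L'=1-L^2-\frac La,\qquad k'=\frac{k^2-1}2+\frac ka.$$
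Consequently,
$$\omega'-\Big(k+\frac5{3a}\Big)\omega=\frac{2k}{3a}(4-3ak),\tag{3.3}$$
$$(m-k)'+\Big(k+\frac1a\Big)(m-k)=\frac\omega{2a},\tag{3.4}$$
$$(m-L)'+\Big(m+L+\frac1a\Big)(m-L)=m(m-k).\tag{3.5}$$

The function $K_0$ is a Laplace transform of a positive function, so it is log-convex and $k$ is increasing. By (3.3), the product of $\omega$ and a positive integrating factor first increases and then decreases. As $a\to\infty$ we have $k=1-1/a+O(a^{-2})$, so $\omega\to2$. The product is therefore positive throughout its decreasing part, and $\omega$ has type $(-,+)$.

By (3.4), the function $a\exp(\int_0^ak)\,(m-k)$ starts at zero, is first nonincreasing, and is then nondecreasing. Thus $m-k$ has type $(-,+)$. The same argument applied to (3.5) shows that $m-L$ has type $(-,+)$.

Now $m-L$ is the derivative of $M(a)-2-\log I_0(a)$, which vanishes at $0$. It is therefore enough to check $a=4$. Substituting
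$$I_0(2)\approx2.279585,\quad I_1(2)\approx1.590637,\quad K_0(2)\approx0.113894,\quad K_1(2)\approx0.139866$$
in (3.2) gives $M(4)-2<2.41$. On the other hand, $I_0(4)\approx11.301922$ gives $\log I_0(4)>2.42$. □

**Lemma 3.2.** *Let $a>0$ and $\Lambda(\rho)=e^\rho p(\rho)$. Then $\Lambda'$ is first nondecreasing and then nonincreasing on $(0,\infty)$, and $\Lambda'(\rho)\to I_0(a)$ as $\rho\to\infty$.*

*Proof.* We have $\Lambda'=\langle e^{\rho-s}(1+\rho(1-\partial_\rho s))\rangle$, which is continuous. As $\rho\to\infty$, $\rho-s\to a\cos\theta$ and $1-\partial_\rho s=O(\rho^{-2})$. This gives the limit.

Define $Q(y)=(y^2-1)^{-1/2}$ for $y>1$. For $|x|<1$ define
$$S(x)=\sqrt{1-x^2},\qquad B(x)=e^{ax}S(x),\qquad B_0(x)=e^{ax}/S(x).$$
Extend all four functions by zero, and let $\Gamma=Q*B$. By (3.1),
$$\Lambda(bw)=\frac b\pi\Big[\big((y^2-1)Q\big)*B_0+Q*B\Big](w).$$
Since $((y^2-1)Q)'=yQ$ and $B'=aB-xB_0$,
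$$\pi\Lambda'(bw)=a\Gamma(w)+N(w),\qquad N=(yQ)*B_0-Q*(xB_0).$$
The Laplace transforms at $\tau>0$ are
$$\widehat\Gamma=\pi K_0(\tau)\frac{I_1(a-\tau)}{a-\tau},\qquad\widehat N=\pi\big(K_1(\tau)I_0(a-\tau)-K_0(\tau)I_1(a-\tau)\big).$$
Direct differentiation gives $-\frac d{d\tau}(\tau\widehat N)=a\widehat\Gamma$, that is, $wN'=a\Gamma$. Hence, as distributions on $w>0$,
$$\pi\frac d{dw}\Lambda'(bw)=\frac aw\,(w\Gamma)'.$$
It remains to show that the continuous positive function $w\Gamma(w)$ first increases and then decreases. There are three ranges.

(i) **$0<w\le1$.** Only $x<w-1\le0$ contributes to $\Gamma'=Q*B'$, and $B'>0$ on $(-1,0)$. So $w\Gamma$ increases.

(ii) **$1\le w\le2$.** We have $e^{-aw}\Gamma=(e^{-ay}Q)*S$. The function $e^{-ay}Q(y)$ decreases to zero on $(1,\infty)$, so it is a positive mixture of indicators of intervals $(1,y_0)$. Convolving such an indicator with $S$ gives a function with derivative $S(w-1)-S(w-y_0)$.

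This derivative is nonincreasing on $[1,2]$. Where $w-y_0>-1$, this follows from concavity of $S$ on $[-1,1]$. Elsewhere it holds because $S$ decreases on $[0,1]$. Thus $e^{-aw}\Gamma$ is concave, and $w\Gamma$ is log-concave on $[1,2]$.

(iii) **$w>2$.** Differentiation under the integral gives
$$(w\Gamma)'=-\int_{-1}^1S(x)\,e^{ax}Q(w-x)^3\,(1-x^2+wx)\,dx.$$
The function $S$ is even and $e^{ax}Q(w-x)^3$ increases with $x$, so the term containing $wx$ has positive integral. Hence $w\Gamma$ decreases. □

Together, these lemmas show that $D$ is more spread out than $R$.

**Lemma 3.3.** *Let $0<a\le4$ and $\delta=M(a)-2$. Then*
$$\mathbb E(D-\rho)^+>\mathbb E(R+\delta-\rho)^+\qquad\text{for all }\rho>0.\tag{3.6}$$
*In particular, $G(a)>G(0)$.*

*Proof.* For $\rho\le\delta$, the right side is $M-\rho$ and the left side is $M-\rho+\mathbb E(\rho-D)^+$. For $\rho\ge\delta$, we must show that
$$U(\rho):=e^\rho\,\mathbb E(D-\rho)^+=\int_0^\infty ve^{-v}\Lambda(\rho+v)\,dv$$
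exceeds $e^\delta(2+\rho-\delta)$. At $\rho=\delta$,
$$U(\delta)>2e^\delta,\qquad U'(\delta)=e^\delta\big(\mathbb E(D-\delta)^+-\mathbb P(D>\delta)\big)>e^\delta.$$

By Lemmas 3.1 and 3.2, $\Lambda'-e^\delta$ has type $(-,+)$. Taking a tail integral $\int_\rho^\infty$ preserves this type. Doing so twice shows that
$$e^{-\rho}\big(U'(\rho)-e^\delta\big)=\int_\rho^\infty(v-\rho)e^{-v}\big(\Lambda'(v)-e^\delta\big)\,dv$$
has type $(-,+)$. It is positive at $\delta$, so $U'\ge e^\delta$ on $[\delta,\infty)$. This proves (3.6).

Finally, $\ell(y)=-y+y^++(y-t)^+$, and $D$ and $R+\delta$ have the same mean. With $r=r(a)>0$,
$$G(a)=\mathbb E\,\ell(D-r)>\mathbb E\,\ell(R+\delta-r)\ge G(0).\qquad\square$$

## 3.2 Centres Far from the Origin

Put $q(\rho)=\rho\langle(1-\cos\theta)e^{-s}\rangle$. By (2.2) and (2.3),
$$G'(a)=\int_0^rq-\int_{r+t}^\infty q,\qquad r=r(a).\tag{3.7}$$
We compare the two integrals by reflecting $\rho$ about $a$.

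**Lemma 3.4.** *If $a\ge4$ and $0\le v\le a-2$, then $q(a-v)\ge q(a+v)$.*

*Proof.* Fix $v$. Put $\sigma=\sin^2(\theta/2)$, $\tilde s=\sqrt{v^2+4a\rho\sigma}$ and $H(\rho)=2\rho\langle\sigma e^{-\tilde s}\rangle$. Then $q(a\pm v)=H(a\pm v)$, so it suffices to show that $H'\le0$ for $\rho\ge a-v$.

Let a bar denote the average over $\sigma\in(0,1)$ with weight $\sigma^{1/2}(1-\sigma)^{-1/2}e^{-\tilde s}$. Then
$$\rho H'/H=1-\overline T,\qquad T=2a\rho\sigma/\tilde s.$$
There are two cases.

(i) **$\overline\sigma\le1/2$.** Integrating the derivative of $\sigma^{3/2}(1-\sigma)^{1/2}e^{-\tilde s}$ gives $\overline{(1-\sigma)T}=\frac32-2\overline\sigma$. Since $T$ increases with $\sigma$, Chebyshev's integral inequality gives
$$(1-\overline\sigma)\overline T\ge\tfrac32-2\overline\sigma\ge1-\overline\sigma.$$

(ii) **$\overline\sigma>1/2$.** Here $\overline T\ge a\rho/\sqrt{v^2+4a\rho}$. This bound increases with $\rho$, and at $\rho=a-v$ it equals $\big(\frac1a+\frac1{a-v}\big)^{-1}\ge\frac43$.

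In both cases $\overline T\ge1$. □

**Lemma 3.5.** *If $a\ge4$, then $\int_0^2q>\int_{2a-2}^\infty q$.*

*Proof.* We first bound the left side. We have $\langle1-\cos\theta\rangle=1$ and $\langle(1-\cos\theta)s^2\rangle=a^2+a\rho+\rho^2$. By Jensen's inequality,
$$e^aq(\rho)\ge\rho\exp\big(a-\sqrt{a^2+a\rho+\rho^2}\big)\ge\rho\exp\Big(-\frac\rho2-\frac{3\rho^2}{32}\Big).$$
Put
$$c_0=\int_0^2\rho e^{-\rho/2}d\rho=4-\frac8e,\qquad c_1=\frac3{32}\int_0^2\rho^3e^{-\rho/2}d\rho=9-\frac{24}e.$$
A second use of Jensen's inequality gives
$$e^a\int_0^2q\ge c_0e^{-c_1/c_0}>0.899.\tag{3.8}$$

For the right side, let $v>0$ and change variables from $\theta$ to $s$:
$$q(a+v)=\frac1{\pi a}\int_v^{v+2a}se^{-s}\sqrt{\frac{s-v}{2a+v-s}}\sqrt{\frac{s+v}{2a+v+s}}\,ds.$$
On this range $2a+v+s\ge2s$, so
$$s\sqrt{\frac{s+v}{2a+v+s}}\le\sqrt{\frac{s(s+v)}2}\le\frac{3s+v}4.$$
Substituting $s=v+a\eta$ and integrating over $v>a-2$ gives $e^a\int_{2a-2}^\infty q\le\Psi(a)$, where
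$$\Psi(a)=\frac{e^2}\pi\int_0^2\sqrt{\frac\eta{2-\eta}}\,e^{-a\eta}\Big(a-1+\frac{3a\eta}4\Big)d\eta.$$

We claim that $\Psi$ decreases for $a\ge4$. Let a bar now denote the average with weight $\eta^{1/2}(2-\eta)^{-1/2}e^{-a\eta}$, and put $\mu=a\overline\eta$. Integrating the derivative of $\eta^{3/2}(2-\eta)^{1/2}e^{-a\eta}$ gives
$$a\,\overline{\eta^2}=(2a+2)\overline\eta-3.$$
Since $\overline{\eta^2}\ge\overline\eta^{\,2}$, we obtain $3\le2\mu+\mu(2-\mu)/a\le2\mu+\frac14$. Thus $\mu\ge\frac{11}8$. The sign of $\Psi'(a)$ is the sign of
$$1+\Big(\frac74-a\Big)\overline\eta-\frac{3a}4\overline{\eta^2}=\frac{13}4-\Big(\frac52-\frac1{4a}\Big)\mu\le\frac{13}4-\frac{39}{16}\cdot\frac{11}8<0.$$
This proves the claim. Using $I_0(4)\approx11.301922$ and $I_1(4)\approx9.759465$,
$$\Psi(a)\le\Psi(4)=3e^{-2}\Big(3I_0(4)-\frac{13}4I_1(4)\Big)<0.889.$$
Comparison with (3.8) completes the proof. □

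**Lemma 3.6.** *If $a\ge4$, then $G'(a)>0$.*

*Proof.* Let $r=r(a)$. There are two cases.

(i) **$r\le2$.** Take $\rho_1<r$ and $\rho_2>r+t$, and let $s_1,s_2$ be the corresponding values of $s$ at the same angle. Since $a/\rho_1>2$,
$$\frac{s_1^2}{\rho_1^2}-\frac{s_2^2}{\rho_2^2}=\Big(\frac a{\rho_1}-\frac a{\rho_2}\Big)\Big(\frac a{\rho_1}+\frac a{\rho_2}-2\cos\theta\Big)>0.$$
The derivative of $-s$ with respect to $\cos\theta$ is $a\rho/s$. So the likelihood ratio $e^{-s_2}/e^{-s_1}$ increases strictly with $\cos\theta$, and
$$\mathbb E[\cos\theta\mid D=\rho_2]>\mathbb E[\cos\theta\mid D=\rho_1].$$
Now (2.2) and (2.3) give $G'(a)>0$.

(ii) **$r>2$.** Let $Y$ be the first coordinate of $Z$. It is symmetric, has positive density, and satisfies $D\ge a-Y$. Hence
$$\mathbb P(Y>r+t-a)\le\mathbb P(D>r+t)=\mathbb P(D<r)\le\mathbb P(Y>a-r),$$
so $r+t\ge2a-r$. With $r_0=\min\{r,a\}$, it follows that $r+t\ge2a-r_0$. By (3.7),
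$$G'(a)\ge\Big(\int_0^2q-\int_{2a-2}^\infty q\Big)+\int_2^{r_0}\big(q(\rho)-q(2a-\rho)\big)\,d\rho.$$
This is positive by Lemmas 3.4 and 3.5. □

## 3.3 The Optimal Annulus and Examples

**Theorem 3.1.** *Let the demand have a rotationally symmetric log-concave density in the plane, and let $t\ge0$ satisfy $\mathbb P(R>t)>0$. Then $A^*=A(0,r^*)$, with $r^*$ given by (2.1), is the unique minimizer of the cost among all annuli and strips of width $t$.*

*Proof.* First consider the exponential density. Lemmas 3.3 and 3.6 give $G(a)>G(0)$ for all $a>0$, and Lemma 2.1 gives uniqueness of the radius at $a=0$. A strip is a limit of annuli whose centres tend to infinity, so by dominated convergence its cost is at least $G(4)>G(0)$. By scaling, the theorem holds for every $\varphi_\beta$. Lemma 2.3 extends the strict inequality to every log-concave $\varphi$. □

**Corollary 3.1.** *Let the density be proportional to $\exp(-|z|^\alpha)$, with $\alpha>0$, and let $t\ge0$. A concentric annulus is optimal if and only if $\alpha\ge1$.*

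*Proof.* For $\alpha\ge1$, apply Theorem 3.1. For $\alpha<1$, Lemma 2.2 gives $G(a)<G(0)$ for small $a>0$. □

**Example 3.1.** *For uniform demand on the unit disc and $t<1$, equation (2.1) reads $r^2+(r+t)^2=1$. The optimal annulus is concentric, with inner radius $\frac12(\sqrt{2-t^2}-t)$.*

**Example 3.2.** *For Clark's density with $\beta=1$, the optimal inner radius solves*
$$(1+r)e^{-r}+(1+r+t)e^{-r-t}=1.$$
*At $t=0$ the optimal circle has radius about $1.678$ and cost about $1.052$. The best line costs $4/\pi\approx1.273$.*

# Chapter 4. Finding an Annulus for Random Demand Points

## 4.1 Objective Function

Let $Z_1,\dots,Z_n$ be independent copies of $Z$. The unweighted problem of [2] is to minimize
$$f_n(A)=\frac1n\sum_{i=1}^nd(A,Z_i)$$
over annuli and strips of width $t$. Let $A_n$ be any measurable choice of minimizer, with centre $X_n$ and inner radius $r_n$ when it is an annulus. The fluctuations of $X_n$ depend on how flat $G$ is at zero.

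**Lemma 4.1.** *For $\varphi(s)=e^{-s}/(2\pi)$ and every fixed $t\ge0$,*
$$G(a)-G(0)=\frac{a^4}{64}\log\frac1a+O(a^4)\qquad(a\to0).$$

*Proof.* Put $\zeta(\rho)=\rho\langle(\cos\theta-a/2)e^{-s}\rangle$, so that $\int_0^\infty\zeta=M'(a)-a/2$. By Lemma 2.1,
$$G'(a)=\int_{r+t}^\infty\zeta+\int_r^\infty\zeta-\big(M'(a)-a/2\big).$$
For $\rho\ge r^*/2$ and $|a|\le r^*/4$, the first three $a$-derivatives of $s$ are uniformly bounded. Also, $\zeta$ is odd in $a$, and its $a$-derivative at zero is $\rho e^{-\rho}\langle\cos^2\theta-\frac12\rangle=0$. Thus $\zeta=O(a^3\rho e^{-\rho})$ on this range, and both integrals are $O(a^3)$.

Finally, insert $I_1(b)=b/2+O(b^3)$ and $K_1(b)=1/b+(b/2)\log b+O(b)$ in (3.2):
$$M'(a)=\frac a2-\frac{a^3}{16}\log\frac1a+O(a^3).$$
Integrating $G'$ gives the result. □

## 4.2 Convergence of the Centre

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, almost surely $A_n$ is an annulus for all large $n$, and $(X_n,r_n)\to(0,r^*)$.*

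*Suppose further that the density is proportional to $\exp(-|z|^\alpha)$. Let $W$ be a centred Gaussian vector in $\mathbb R^2$ with independent coordinates of variance $u$. Then, in distribution,*
$$n^{1/2}X_n\to W/\kappa\qquad(\alpha>1),$$
$$n^{1/6}(\log n)^{1/3}X_n\to96^{1/3}\,\frac W{|W|^{2/3}}\qquad(\alpha=1).$$

*Proof.* The annuli and strips meeting a fixed closed disc form a compact family under locally uniform convergence of their distance functions. Since $f_n(A)\ge d(A,0)-\frac1n\sum|Z_i|$, minimizers exist and almost surely remain in one such family. Distance functions are $1$-Lipschitz, and the empirical measure converges almost surely in the Wasserstein-1 distance. Hence $f_n\to f$ uniformly, and uniqueness in Theorem 3.1 gives the first assertion.

For the limit laws we use Pollard's stochastic differentiability argument [14]. Write $\vartheta=(X,r)$, $\vartheta_0=(0,r^*)$ and $g_\vartheta(z)=\ell(|z-X|-r)$. This function is Lipschitz in $\vartheta$. For almost every $z$ it has a gradient $\dot g(z)$ at $\vartheta_0$, whose $X$-component is $-\ell'(|z|-r^*)z/|z|$. At $z=Z$, that component has mean zero and covariance $u$ times the identity.

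The remainders
$$\frac{g_\vartheta-g_{\vartheta_0}-(\vartheta-\vartheta_0)\cdot\dot g}{|\vartheta-\vartheta_0|}$$
tend to zero in mean square as $\vartheta\to\vartheta_0$. They form a uniformly bounded, pointwise measurable semialgebraic family, hence a VC-subgraph class. The empirical process of such a class is asymptotically equicontinuous in the mean-square metric [16, Sections 2.5–2.6]. So, along any random sequence $\vartheta\to\vartheta_0$ in probability,
$$f_n(\vartheta)-f_n(\vartheta_0)=f(\vartheta)-f(\vartheta_0)+n^{-1/2}\big(X\cdot W_n+(r-r^*)V_n+o_P(|\vartheta-\vartheta_0|)\big),$$
where $W_n\to W$ in distribution and $V_n=O_P(1)$.

Put $\xi=r-r(a)$. Since $\partial_r^2f=p(r)+p(r+t)$ is continuous and positive, $f(\vartheta)=G(a)+(c+o(1))\xi^2$ for some $c>0$. Using $r(a)-r^*=o(a)$ from Lemma 2.2, the expansion becomes
$$\Big[G(a)-G(0)+n^{-1/2}\big(X\cdot W_n+o_P(a)\big)\Big]+\Big[(c+o_P(1))\xi^2+n^{-1/2}\xi\big(V_n+o_P(1)\big)\Big].$$
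The second bracket is at least $-V_n^2/(4cn)+o_P(1/n)$, and this value is attained at $\xi=-V_n/(2c\sqrt n)$. Therefore the first bracket at $X_n$ exceeds its value along any competing sequence $X\to0$ by at most $o_P(1/n)$.

Define
$$\varepsilon_n=n^{-1/2},\quad\Phi(h)=\tfrac\kappa2|h|^2\qquad(\alpha>1),$$
$$\varepsilon_n=n^{-1/6}(\log n)^{-1/3},\quad\Phi(h)=\tfrac1{384}|h|^4\qquad(\alpha=1).$$
Comparing with $X=0$ and using Lemma 2.2 or Lemma 4.1 gives $X_n=O_P(\varepsilon_n)$. For $X=\varepsilon_nh$ with $h=O_P(1)$, the same lemmas show that the first bracket equals
$$n^{-1/2}\varepsilon_n\big(\Phi(h)+h\cdot W_n+o_P(1)\big).$$
Thus $X_n/\varepsilon_n$ minimizes $\Phi(h)+h\cdot W_n$ up to $o_P(1)$. This function is strictly convex and coercive, and $W_n$ is tight. So $X_n/\varepsilon_n$ differs by $o_P(1)$ from its exact minimizer, which is $-W_n/\kappa$ in the first case and $-96^{1/3}W_n/|W_n|^{2/3}$ in the second. The symmetry of $W$ completes the proof. □

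# Chapter 5. Conclusions

## 5.1 Summary

For rotationally symmetric log-concave demand in the plane, the nonconvex minisum annulus problem reduces to the single equation (2.1). Within the family $\exp(-|z|^\alpha)$, Clark's density is the exact threshold for concentric optimality, whatever the width. At that threshold the concentric ring is still the unique optimum, but the cost is very flat near it. As a result, halving the typical displacement of the optimal centre asymptotically requires $64$ times as many demand points, compared with $4$ times as many when $\alpha>1$.

## 5.2 Future Work

The proof of Lemma 2.3 works in every dimension, so the analogous theorem for spherical shells reduces to the exponential density. The estimates in Chapter 3 are planar, and we have not settled that case. Our results also do not cover demand without rotational symmetry, such as the square used in [2]. Another question is whether several annuli, located together, remain concentric.
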